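# The price of splitting the cooperation link in multiple access channels with state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiple access channel whose i.i.d. state is known noncausally to Encoder 1 and to the decoder, with a one-way link of rate $C$ from Encoder 1 to Encoder 2. Permuter, Shamai and Somekh-Baruch observed in an example that dividing this link evenly into a message-only link and a state-only link shrinks the capacity region. We determine how much the *best* division can lose.

For finite channels without input constraints in which Encoder 2 has $k$ input letters, the worst-case factor between the two capacity regions is $(e+o(1))\ln k$, and it never exceeds $e\ln k+7$. If the divided links get $\lambda$ times the total rate, for a fixed integer $\lambda\ge3$, the factor is still $(1+o(1))\ln k/\ln\lambda$. If $k$ bounds the number of states instead, it is $(e/\lambda+o(1))\ln k$ for every fixed $\lambda\ge1$. With alphabets of unrestricted size, the undivided link can deliver almost $C$ while divided links of any prescribed rates deliver almost nothing. Under input constraints, the factor is unbounded already for binary switch channels and for scalar Gaussian channels with on-off fading.

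**Index Terms.** Channel state information, cooperating encoders, message-state cooperation, multiple access channel, separation.

## I. Introduction

A transmitter that observes the state of a channel has two things to offer a neighbouring transmitter: its message and its observation. A layered system sends them separately, with one part of the cooperation link carrying data and the other carrying a quantized state. The neighbour then forms its own codeword. This paper asks how far such a system can be from capacity.

Willems [2] found the capacity region of the multiple access channel (MAC) with cooperating encoders and no state. Permuter, Shamai and Somekh-Baruch [1] added a state, and found the region for a one-way link whose content may depend on both the message and the state. They also found the region when the link is split into a message-only part and a state-only part. For a binary channel they showed numerically that one link of $0.5$ bit is better than two links of $0.25$ bit. This leaves open how much is lost when the split is optimized for each operating point, and whether some extra rate repairs the loss.

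In this paper, we answer both questions in the worst case. For finite channels without input constraints, an optimized split achieves a $1/(e\ln|\mathcal X_2|+7)$ fraction of the whole capacity region. An explicit family shows that both the logarithm and the constant $e$ are necessary. We also find the exact leading constant when the split links have any fixed multiple $\lambda\ge1$ of the rate, in terms of either $|\mathcal X_2|$ or $|\mathcal S|$. No fixed multiple makes the loss bounded. With sparse inputs and no noise, the switch channel of [1] itself loses a factor that tends to two.

Two lines of work are close to this problem. The first concerns rate-limited state descriptions. Descriptions that ignore the message were studied by Heegard and El Gamal [3], by Rosenzweig, Steinberg and Shamai [4], and for the MAC by Cemal and Steinberg [5]. Lapidoth and Wang [6, Example 7] gave a channel, with an uninformed decoder, where revealing the message to the helper raises the capacity from $\log_2 3$ to $2$ bits. Capacity formulas for helpers that know the message or overhear the input appear in [7], [8]. The second line concerns fronthaul design, where compressing a precoded signal is compared with forwarding the data together with a quantized precoder [9]. That comparison is between particular schemes. We know of no earlier worst-case characterization of the loss from splitting.

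Several ingredients of our proofs are known. Lemma 4 compares relative entropy with a weighted Jensen–Shannon divergence [10] by pointwise domination, a method developed systematically by Sason and Verdú [11]. The duty cycle $1/e$ is that of the Poisson channel [12]. The information carried by the index of one of several independent samples, used in Section III, also underlies the contrastive bounds of [13], [14].

Section II treats splitting at equal total rate, and Section III gives the split links a larger rate. Section IV solves two examples with input constraints. The upper bound in terms of the number of states is proved in the Appendix.

## II. Splitting at equal total rate

Rates are in nats. Until Section IV, all alphabets are finite and there are no input constraints. The channel $P(y|x_1,x_2,s)$ is memoryless. The state sequence $S^n$ is i.i.d., and is known noncausally to Encoder 1 and to the decoder. The messages $M_1,M_2$ are uniform, and $M_1,M_2,S^n$ are independent.

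**Definition 1.** In a code with a *joint link* of rate $C$, Encoder 2 receives a function of $(M_1,S^n)$ with at most $e^{nC}$ values. In a code with *split links* of rates $(C_m,C_s)$, it receives a function of $M_1$ with at most $e^{nC_m}$ values and a function of $S^n$ with at most $e^{nC_s}$ values. In both cases $X_1^n$ is a function of $(M_1,S^n)$, and $X_2^n$ is a function of $M_2$ and of what Encoder 2 receives.

Denote the capacity regions, under average error probability, by $\mathcal R_{\rm j}(C)$ and $\mathcal R_{\rm s}(C_m,C_s)$. Let $\mathcal R_{\rm s}(C)$ be the closure of the union of $\mathcal R_{\rm s}(C_m,C_s)$ over $C_m+C_s\le C$.

We use two results from [1]. By [1, Theorem 1], $\mathcal R_{\rm j}(C)$ is the closure of the set of nonnegative pairs satisfying

$$
\begin{aligned}
I(U;S)&\le C,\\
R_1&\le I(X_1;Y|X_2,S,U)+C-I(U;S),\\
R_2&\le I(X_2;Y|X_1,S,U),\\
R_1+R_2&\le I(X_1,X_2;Y|S,U)+C-I(U;S),\\
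R_1+R_2&\le I(X_1,X_2;Y|S)
\end{aligned}\tag{1}
$$

for some law $P(s)P(u,x_1|s)P(x_2|u)P(y|x_1,x_2,s)$. By [1, Theorem 5], $\mathcal R_{\rm s}(C_m,C_s)$ is described in the same way by

$$
\begin{aligned}
I(U;S)&\le C_s,\\
R_1&\le I(X_1;Y|X_2,S,U,V)+C_m,\\
R_2&\le I(X_2;Y|X_1,S,U,V),\\
R_1+R_2&\le I(X_1,X_2;Y|S,U,V)+C_m,\\
R_1+R_2&\le I(X_1,X_2;Y|S,U)
\end{aligned}\tag{2}
$$

for some law $P(s,u)P(v)P(x_1|s,u,v)P(x_2|u,v)P(y|x_1,x_2,s)$.

**Definition 2.** For a channel, a rate $C$ and $\lambda\ge1$, the *price of splitting* is

$$\inf\{\gamma\ge1:\ \mathcal R_{\rm j}(C)\subseteq\gamma\,\mathcal R_{\rm s}(\lambda C)\}.$$

Let $\Gamma_X(k,\lambda)$ be its supremum over all $C$ and all channels with $|\mathcal X_2|\le k$. Define $\Gamma_S(k,\lambda)$ likewise, with the restriction $|\mathcal S|\le k$ instead.

**Theorem 1.** For every $k\ge2$,

$$\Gamma_X(k,1)\le e\ln k+7.$$

As $k\to\infty$,

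$$\Gamma_X(k,1)\ge e\ln k-O\big(\sqrt{\ln k}\,\ln\ln k\big).$$

The lower bound holds already for the ratio of sum capacities, on channels with $|\mathcal S|=|\mathcal X_2|=k$ and $|\mathcal X_1|=1$.

The next theorem shows that, with no bound on the alphabet sizes, the worst-case additive loss is the entire link.

**Theorem 2.** If $(R_1,R_2)\in\mathcal R_{\rm j}(C)$, then $(\max\{R_1-C,0\},R_2)\in\mathcal R_{\rm s}(0,C)$. Conversely, for all $0<\xi<C$ and $C_s<\infty$, there is a finite channel for which $(C-\xi,0)\in\mathcal R_{\rm j}(C)$, while every pair in $\mathcal R_{\rm s}(\infty,C_s)$ has $R_1+R_2\le\xi$.

Two special cases of (1) show where the loss comes from.

*Case 1: $U$ is independent of $S$.* Then $U$ can serve as $V$ in (2), and nothing is lost.

*Case 2: $U$ is a function of $S$.* Use the same $U$ in (2), with $V$ constant, $C_s=I(U;S)$ and $C_m=C-C_s$. Again nothing is lost.

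For a general $U$, the substitution of Case 2 lowers the last bound by $I(U;Y|S)$. On a joint link, the randomness of $U$ given $S$ carries a message. On a state link it cannot. Our scheme recovers part of this information by letting the message decide whether Encoder 2 follows the state description or ignores it.

### Three lemmas

Write $I(\mu,W)$ for the mutual information of a channel $W$ with input law $\mu$, and $\mu W$ for the output law. Let $\chi_x$ be the point mass at $x$. For any output law $B$,

$$\sum_x\mu(x)D(W(\cdot|x)\|B)=I(\mu,W)+D(\mu W\|B).\tag{3}$$

Fix a law as in (1), and set

$$r=I(U;S),\qquad A=I(X_2;Y|S),\qquad \pi_s(x)=\Pr\{X_2=x|S=s\},$$

$$W_s(y|x)=\sum_{x_1}P(x_1|X_2=x,s)\,P(y|x_1,x,s).$$

Where $\pi_s(x)=0$, choose $P(x_1|X_2=x,s)$ arbitrarily. Then $A=\mathbb E\,I(\pi_S,W_S)$, and $I(X_2;S)\le r$ by data processing.

A *plan* consists of a description $T$, drawn from some $P(t|s)$, and an input law $\mu_t$ on $\mathcal X_2$ for each $t$. Its *cost* is $I(T;S)$ and its *gain* is $\mathbb E\,I(\mu_T,W_S)$. Plans can be mixed by appending to $T$ a selector independent of $S$. Costs and gains then average.

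**Lemma 3.** Let $\lambda\ge1$ and $c>0$. Suppose some plan has cost at most $\lambda r$ and gain at least $A/c$. Then every pair satisfying (1) for the fixed law lies in $(c+2)\,\mathcal R_{\rm s}(\lambda C)$.

Next let $\alpha=1/e$. Let $\Delta(P,B)$ be the mutual information of the binary-input channel whose rows $P$ and $B$ are used with probabilities $\alpha$ and $1-\alpha$. It is jointly convex in $(P,B)$. Define

$$f(z)=z\ln z-z+1,\qquad j(z)=\alpha z\ln z-\bar z\ln\bar z,\qquad \bar z=\alpha z+1-\alpha.$$

Both functions are nonnegative. If $P\ll B$, then $D(P\|B)=\sum_yBf(P/B)$ and $\Delta(P,B)=\sum_yB\,j(P/B)$.

**Lemma 4.** For $N\ge1$ let $c(N)=e\ln N+e^2/(e-1)$. Then $f(z)\le c(N)j(z)$ for $0\le z\le N$. In particular, $D(P\|B)\le c(N)\Delta(P,B)$ whenever $P\le NB$.

The lower bounds come from one family, the *marked-letter channels*. Let $k$ be large and $L=\ln k$. Choose $\varepsilon\in[e^{\sqrt L}/k,1]$ and $\eta\in(0,1]$, and put

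$$m=\lceil k\varepsilon e^{-\sqrt L}\rceil.$$

Take $|\mathcal X_1|=1$ and $\mathcal X_2=\{1,\dots,k\}$. The state $S$ is a uniformly random $m$-element subset of $\mathcal X_2$. With an independent $Z\sim\mathrm{Bernoulli}(\eta)$, the output is

$$Y=\begin{cases}X_2&\text{if }X_2\in S\text{ and }Z=1,\\0&\text{otherwise.}\end{cases}$$

Let $h(v)=-v\ln v$. For an integer $d\ge0$, let $\psi(d)$ be the maximum of $\sum_{i=1}^dh(v_i)$ over $v_i\ge0$ with $\sum_i v_i\le1$. By concavity, the maximum is at $v_i=\min\{1/e,1/d\}$, so

$$\psi(d)=d/e\quad(d=0,1,2),\qquad\psi(d)=\ln d\quad(d\ge3).\tag{4}$$

Interpolate linearly between integers. The resulting function is increasing and concave, and $\psi(v)\le v/e$.

**Lemma 5.** On a marked-letter channel, the rate $R^*=\eta\varepsilon(L-\sqrt L)$ satisfies

$$(R^*,0)\in\mathcal R_{\rm j}(\varepsilon\sqrt L+R^*).$$

Every pair in $\mathcal R_{\rm s}(\infty,C_s)$ satisfies

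$$R_1+R_2\le\eta\left[\psi\!\left(\frac{C_s+2\varepsilon}{\sqrt L-\ln L}\right)+\frac{C_s\ln L}{L}+4\varepsilon Le^{-\sqrt L}+\eta\right].\tag{5}$$

### Proofs

*Proof of Theorem 1:* **Achievability part.** Fix a law in (1). Let $\nu$ be uniform on $\mathcal X_2$ and let $B_s=\nu W_s$, so that $W_s(\cdot|x)\le kB_s$ for every $x$. Use the plan

$$T\sim\pi_S,\qquad\mu_t=\alpha\chi_t+(1-\alpha)\nu.$$

Its cost is $I(X_2;S)\le r$. Its gain satisfies

$$
\mathbb E\,I(\mu_T,W_S)\overset{(a)}\ge\mathbb E\,\Delta(W_S(\cdot|T),B_S)\overset{(b)}\ge\frac{\mathbb E\,D(W_S(\cdot|T)\|B_S)}{c(k)}\overset{(c)}\ge\frac A{c(k)},
$$

where (a) is data processing for the binary choice between $\chi_t$ and $\nu$, (b) is Lemma 4, and (c) follows from (3). Since $c(k)+2<e\ln k+7$, Lemma 3 gives the upper bound.

**Converse part.** For later use, we allow any fixed $\lambda\ge1$. Take a marked-letter channel with $\eta=k^{-2}$, and let

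$$C=\varepsilon\sqrt L+R^*\le\varepsilon(\sqrt L+1).$$

Write $\omega=(\ln L)/\sqrt L$. Apply (5) with $C_s=\lambda C$, noting that $\eta\le\varepsilon/k$. Every pair in $\mathcal R_{\rm s}(\lambda C)$ has

$$R_1+R_2\le\eta\Big[\psi\big(\varepsilon(\lambda+O(\omega))\big)+O(\varepsilon\omega)\Big],\tag{6}$$

with implied constants depending only on $\lambda$.

Now choose $\varepsilon=e^{\sqrt L}/k$. Then $m=1$ and $|\mathcal S|=k$. As $\psi(v)\le v/e$, the ratio of sum capacities is at least

$$\frac{L-\sqrt L}{\lambda/e+O(\omega)}=\frac e\lambda L-O(\sqrt L\ln L).\tag{7}$$

Setting $\lambda=1$ completes the proof. ∎

*Proof of Theorem 2:* For the first claim, use the law of (1) in (2) with $V$ constant. If $R_1\ge C$, all the constraints follow by subtracting $C$. If $R_1<C$, they follow from $R_2\le I(X_2;Y|X_1,S,U)\le I(X_1,X_2;Y|S,U)$.

For the second claim, take

$$\varepsilon=\frac{\xi}{\sqrt L},\qquad \eta=\frac{C-\xi}{\varepsilon(L-\sqrt L)}.$$

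These values are admissible for large $k$. They give $R^*=C-\xi$ and $\varepsilon\sqrt L+R^*=C$. As $k\to\infty$, we have $\eta\to0$ while the bracket in (5) stays bounded. ∎

*Proof of Lemma 3:* We build a law for (2). Let $Q$ be independent of $S$ and take the values $1,2,3$ with probabilities $1/(c+2)$, $1/(c+2)$, $c/(c+2)$. The state description is $\tilde U=(Q,T_Q)$. Let $V=(V_t)_t$ have independent entries $V_t\sim\mu_t$, and be independent of $(S,\tilde U)$.

- If $Q=1$, draw $T_1$ from $P(u|s)$. Draw the inputs from $P(x_1|u,s)P(x_2|u)$ with $u=T_1$.
- If $Q=2$, draw $T_2\sim\pi_S$ and set $X_2=T_2$. Draw $X_1$ from $P(x_1|x_2,s)$.
- If $Q=3$, let $T_3$ be the description of the plan and set $X_2=V_{T_3}$. Draw $X_1$ from $P(x_1|x_2,s)$.

In the last two modes $X_2$ is a function of $(\tilde U,V)$, so the law factors as (2) requires. Each mode costs at most $\lambda r$. Take $C_s=\lambda r$ and $C_m=C-r$, whose sum is at most $\lambda C$.

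Mode 1 alone makes each of the three mutual informations conditioned on $(\tilde U,V)$ at least $1/(c+2)$ times its counterpart in (1). Modes 2 and 3 make the last bound in (2) at least

$$\frac{I(X_1;Y|X_2,S)+c\cdot A/c}{c+2}=\frac{I(X_1,X_2;Y|S)}{c+2},$$

where both sides are evaluated under the original law. Hence $(R_1,R_2)/(c+2)$ satisfies (2). ∎

*Proof of Lemma 4:* We have

$$f'(z)=\ln z,\qquad f''(z)=\frac1z,\qquad j'(z)=\alpha\ln\frac z{\bar z},\qquad j''(z)=\frac{\alpha(1-\alpha)}{z\bar z}.$$

Both functions and their first derivatives vanish at $1$. For $z\le1$ we have $\bar z\le1$, so $f''\le c(1)j''$. Integrating twice gives the claim on $[0,1]$.

For $z=e^u\ge1$, put $v(u)=\ln(z/\bar z)\in[0,1)$. Then $v(0)=0$ and

$$v'=1-e^{v-1}\ge(1-\alpha)(1-v),$$

since a concave function lies above its chord. Therefore

$$1-v\le e^{-(1-\alpha)u}\le\frac1{1+(1-\alpha)u},$$

which rearranges to $u\le\big(u+\frac1{1-\alpha}\big)v$. For $u\le\ln N$ this gives $f'\le c(N)j'$. Integrate from $1$. ∎

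*Proof of Lemma 5:* Let $\delta=m/k$, so that

$$\varepsilon e^{-\sqrt L}\le\delta\le2\varepsilon e^{-\sqrt L}<\varepsilon.$$

For a state $s$ and an input law $\mu$, computing $H(Y)-H(Y|X_2)$ gives

$$I(\mu,W_s)=\eta\sum_{x\in s}h(\mu(x))+\big[h(1-\eta\mu(s))-\mu(s)h(1-\eta)\big].\tag{8}$$

The bracket is nonnegative by concavity. It is at most $\eta^2$, because $v(1-v)\le h(1-v)\le v$.

*Joint link.* Let $U=X_2$ be uniform on $S$ with probability $\varepsilon$, and uniform on the complement of $S$ otherwise. Its marginal is uniform, and

$$I(U;S)=\varepsilon\ln\frac\varepsilon\delta+(1-\varepsilon)\ln\frac{1-\varepsilon}{1-\delta}\le\varepsilon\sqrt L.$$

By (8), $I(X_2;Y|S)\ge\eta\varepsilon\ln(m/\varepsilon)\ge R^*$. Thus $(R^*,0)$ satisfies (1) with $C=\varepsilon\sqrt L+R^*$.

*Split links.* In (2), $V$ is independent of $(S,U)$, so $X_2-U-S$ is a Markov chain. Let $\mu_u$ be the law of $X_2$ given $U=u$. The last bound in (2), together with (8), gives

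$$R_1+R_2\le\eta\,\mathbb E\sum_{x\in S}h(\mu_U(x))+\eta^2.\tag{9}$$

Every fixed set $F$ has $\Pr\{F\subseteq S\}\le\delta^{|F|}$. Expanding the product shows that, for $v_x\ge0$,

$$\mathbb E\prod_{x\in S}(1+v_x)\le\prod_x(1+\delta v_x)\le\exp\Big(\delta\sum_xv_x\Big).$$

Apply the Donsker–Varadhan inequality $\mathbb E_{P'}\phi\le D(P'\|P)+\ln\mathbb E_Pe^\phi$ with $P'=P_{S|U=u}$ and $P=P_S$, and average over $u$. For any weights $b_u(x)\ge0$, this yields

$$\mathbb E\sum_{x\in S}b_U(x)\le C_s+\delta\,\mathbb E\sum_x\big(e^{b_U(x)}-1\big).\tag{10}$$

Let $F_u=\{x:\mu_u(x)\ge1/L\}$, a set of at most $L$ letters. First take $b_u=\sqrt L-\ln L$ on $F_u$, and zero elsewhere. The last term of (10) is at most $\delta e^{\sqrt L}\le2\varepsilon$. By the definition and concavity of $\psi$,

$$\mathbb E\sum_{x\in S\cap F_U}h(\mu_U(x))\le\psi\big(\mathbb E|S\cap F_U|\big)\le\psi\!\left(\frac{C_s+2\varepsilon}{\sqrt L-\ln L}\right).$$

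Next take $b_u(x)=h(\mu_u(x))/h(1/L)$ outside $F_u$, and zero on $F_u$. These weights lie in $[0,1]$, where $e^b-1\le2b$. Since $\sum_xh(\mu_u(x))\le L$, inequality (10) gives

$$\mathbb E\sum_{x\in S\setminus F_U}h(\mu_U(x))\le\frac{C_s\ln L}L+2\delta L.$$

Substituting the last two bounds into (9) proves (5). ∎

## III. Splitting at a larger total rate

We now give the split links $\lambda$ times the rate of the joint link. Bounding the number of inputs and bounding the number of states lead to the same leading constant for $\lambda\le2$, and to different constants for $\lambda>2$.

**Theorem 6.** For every fixed real $\lambda\ge1$, as $k\to\infty$,

$$\Gamma_X(k,\lambda)=\Big(\frac1{\psi(\lambda)}+o(1)\Big)\ln k,\qquad\Gamma_S(k,\lambda)=\Big(\frac e\lambda+o(1)\Big)\ln k,$$

where $\psi$ is the piecewise linear function determined by (4).

The scheme for $\Gamma_X$ sends a list of independent suggestions for $X_2$ over the state link, and the message selects one of them. This works well on outputs that single out the transmitted letter. The remaining outputs are handled by Lemma 4, using a vanishing fraction of the time.

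*Proof:* **Achievability part.** The upper bound on $\Gamma_S$ is in the Appendix. Here let $|\mathcal X_2|\le k$, and fix a law in (1). Let $\nu$ be uniform, let $N=\ln k$, and put

$$\rho_s=\tfrac12(\pi_s+\nu)W_s.$$

Then $W_s(\cdot|x)\le2k\rho_s$. Define

$$\tau=\Pr\{W_S(Y|X_2)>N\rho_S(Y)\},\qquad G=\mathbb E\,\Delta(W_S(\cdot|X_2),\rho_S).$$

By (3), $A\le\mathbb E\sum_y\rho_S(y)f(z)$, where $z=W_S(y|X_2)/\rho_S(y)$. Use $f(z)\le z\ln(2k)$ when $z>N$, and Lemma 4 otherwise. This gives

$$A\le\tau\ln(2k)+c(N)\,G.\tag{11}$$

Let $T_1,T_2,\dots$ be conditionally independent given $S$, each with law $\pi_S$. Any $d$ of them together have cost at most $dr$.

*A plan for $G$.* Describe $(T_1,T_2)$, and use the input law

$$\alpha\chi_{T_1}+(1-\alpha)\frac{\chi_{T_2}+\nu}2.$$

Data processing, followed by Jensen's inequality over $T_2$, shows that the gain is at least $G$. Using this plan half of the time gives cost at most $r$ and gain at least $G/2$.

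*A plan for $\tau$.* Fix an integer $d\ge1$, and let $a=\min\{1/e,1/d\}$. Describe $(T_1,\dots,T_d)$, and use the input law

$$a\sum_{i=1}^d\chi_{T_i}+(1-da)\nu.$$

Fix $s$ and $y$ with $\rho=\rho_s(y)>0$. Put

$$a_0=1-da,\quad w_0=(\nu W_s)(y),\qquad a_i=a,\quad w_i=W_s(y|T_i)\quad(1\le i\le d).$$

Given the state and the list, the information between the mixture index and the output is the sum over $y$ of

$$\Phi=\sum_{i=0}^da_iw_i\ln\frac{w_i}{\sum_la_lw_l}.$$

By data processing, the mean of this sum is a lower bound on the gain. The log-sum inequality gives $\Phi\ge0$ and, more generally,

$$\Phi\ge\sum_ia_iw_i\ln b_i\qquad\text{whenever }b_i>0,\ \sum_ia_ib_i\le1.\tag{12}$$

Let $E_i$ be the event that $i$ is the only index in $\{1,\dots,d\}$ with $w_i>N\rho$. These events are disjoint. On $E_i$, apply (12) with $b_i=(1-1/N)/a$ and $b_l=1/N$ for $l\ne i$. For large $k$ we have $b_i\ge1$.

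With expectations taken given $S=s$, write $\tau_{s,y}=\mathbb E[w_1\mathbf 1\{w_1>N\rho\}]$. The $w_l$ are independent and have means at most $2\rho$. Markov's inequality therefore gives

$$\mathbb E[w_i\mathbf 1_{E_i}]\ge\Big(1-\frac{2d}N\Big)\tau_{s,y},$$

$$\mathbb E\Big[\mathbf 1_{E_i}\sum_{l\ne i}a_lw_l\Big]\le2\rho\Pr\{w_i>N\rho\}\le\frac2N\tau_{s,y}.$$

Sum over $i$ and $y$, and average over $s$. Since $\sum_{s,y}P(s)\tau_{s,y}=\tau$, the gain is at least

$$\tau d\left[a\Big(1-\frac{2d}N\Big)\ln\frac{1-1/N}a-\frac{2\ln N}N\right]=(\psi(d)-o(1))\,\tau.$$

The error term depends only on $d$ and $k$. Now mix $d=\lfloor\lambda\rfloor$ and $d=\lceil\lambda\rceil$ so that the mean list length is $\lambda$. The cost is at most $\lambda r$, and the gain is at least $\psi_k\tau$, where $\psi_k\to\psi(\lambda)$.

*Combining the plans.* Mix the plans for $\tau$ and $G$ with weights proportional to $\ln(2k)/\psi_k$ and $2c(N)$. By (11), Lemma 3 applies with

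$$c=\frac{\ln(2k)}{\psi_k}+2c(\ln k)=\Big(\frac1{\psi(\lambda)}+o(1)\Big)\ln k.$$

**Converse part.** The lower bound on $\Gamma_S$ is (7). For $\Gamma_X$, take $\varepsilon=1$ in (6). The joint link achieves $\eta(L-\sqrt L)$, and the split links achieve at most $\eta(\psi(\lambda)+o(1))$. ∎

## IV. Examples with input constraints

The scheme of Theorem 1 often transmits a uniformly random letter, which an input constraint may forbid. We now show that small alphabets then no longer limit the loss. Message-only and state-only cooperation are the two extreme splits, so our upper bounds on split links cover both.

In both examples $X_1$ is constant, and every codeword of Encoder 2 must meet a cost constraint. As in [1, Section IV], the rates in (1) and (2) remain achievable for laws that meet the constraint on average. For split links with any $C_m$, we use the bound

$$R_1+R_2\le\sup I(X_2;Y|S,U),\tag{13}$$

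where the supremum is over $X_2-U-S$ with $I(U;S)\le C_s$ and with $X_2$ meeting the constraint on average.

This bound also holds for real inputs and outputs. Let $J$ be the index on the state link. Then $nC_s\ge\sum_iI(J;S_i)$, and Fano's inequality gives

$$n(R_1+R_2)-o(n)\le I(M_1,M_2;Y^n|S^n)\le\sum_iI(X_{2,i};Y_i|S_i,J).$$

The chain $X_{2,i}-J-S_i$ holds because $X_2^n$ is a function of $(M_1,M_2,J)$. Take $U$ to be $J$ together with a uniform time index.

### A. The switch channel

The example of [1] is $Y=(1-S)X_1\oplus SX_2\oplus Z$, with a fair switch $S$ and with limits $p_1,p_2$ on the fraction of ones in the two inputs. We take $Z=0$, $p_1=0$ and $p_2=p$, and allow $S\sim\mathrm{Bernoulli}(\delta)$. Let $H_b$ denote binary entropy.

**Theorem 7.** Fix $\delta\in(0,1)$ and $\beta\in(0,1]$, and let $p\to0$. With a joint link of rate $H_b(p)$, the sum capacity is

$$\delta H_b(p/\delta)=(1+o(1))\,p\ln(1/p).$$

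With a state link of rate $p^{1-\beta}$ and a message link of any rate, the sum capacity is

$$\big(\max\{\delta,\beta\}+o(1)\big)\,p\ln(1/p).$$

For small $p$ we have $H_b(p)\le p^{1-\delta}$. So at total rate $H_b(p)$, the best split gains nothing to first order over the rate $\delta H_b(p)$ that needs no cooperation. The joint link multiplies that rate by $1/\delta$. This factor is two for the fair switch, and is unbounded as $\delta\to0$.

*Proof:* **Joint link.** Let $p\le\delta/2$. Take $U=X_2$, equal to $0$ when $S=0$ and distributed as $\mathrm{Bernoulli}(p/\delta)$ when $S=1$. Then

$$H_b(p)-I(U;S)=H(X_2|S)=I(X_2;Y|S)=\delta H_b(p/\delta).$$

This value of $R_1$ is achievable by (1). It is also the largest possible $H(Y|S)$, so it is the sum capacity.

**Split links, achievability.** A constant $U$ gives $R_2=\delta H_b(p)$. Alternatively, let $\theta=p^{1-\beta}/\ln^2(1/p)$. Set $U=1$ with probability $\theta/\delta$ when $S=1$, and set $U=0$ otherwise. For small $p$,

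$$I(U;S)\le H_b(\theta)\le p^{1-\beta}.$$

Send $X_2\sim\mathrm{Bernoulli}(p/\theta)$ when $U=1$, and zero otherwise. This gives $R_2=\theta H_b(p/\theta)=(\beta+o(1))p\ln(1/p)$. Neither scheme uses the message link.

**Split links, converse.** Put $q_u=\Pr\{S=1|U=u\}$ and $\mu_u=\Pr\{X_2=1|U=u\}$. The objective in (13) is $\mathbb E[q_UH_b(\mu_U)]$.

Fix $\xi\in(0,1-\delta)$, and let $F=\{q_U>\delta+\xi\}$. Pinsker's inequality gives $\Pr(F)\le p^{1-\beta}/(2\xi^2)$. For any event $E$ with $\mathbb E[\mu_U\mathbf 1_E]=vp$, the bound $H_b(\mu)\le\mu\ln(e/\mu)$ and Jensen's inequality give

$$\mathbb E[H_b(\mu_U)\mathbf 1_E]\le vp\ln\frac{e\Pr(E)}{vp}\le vp\ln\frac{\Pr(E)}p+p.$$

Apply this to $F$ and to $F^c$, whose values of $v$ sum to at most one. Since $q_U\le\delta+\xi$ on $F^c$,

$$\mathbb E[q_UH_b(\mu_U)]\le\max\{\beta,\delta+\xi\}\,p\ln(1/p)+O_\xi(p).$$

Let $p\to0$ and then $\xi\to0$. ∎

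### B. The Gaussian channel with on-off fading

Let $Y=SX_2+Z$, where $S\sim\mathrm{Bernoulli}(\delta)$ and $Z\sim\mathcal N(0,1)$. Encoder 2 has average power $\mathsf P$ and no peak constraint.

**Theorem 8.** Fix $\delta\in(0,e^{-2})$, and let $\ell=\ln(1/\delta)$. As $\mathsf P\to0$, a joint link of rate $\mathsf P/2$ achieves $R_1=(1-o(1))\mathsf P/2$. For every $\mathsf P$, a state link of rate $\mathsf P/2$ with an unlimited message link gives

$$R_1+R_2\le\frac{\mathsf P}2\left(\sqrt\delta+\frac{\ln(\ell-1)}{\ell-2}\right).$$

The ratio of the two sum capacities at low power is therefore unbounded as $\delta\to0$.

*Proof:* **Joint link.** Fix $b>0$ and put $p=\mathsf P/b^2$. Let $U=X_2$ equal $b$ with probability $p/\delta$ when $S=1$, and zero otherwise. As $\mathsf P\to0$,

$$I(U;S)=H_b(p)-\delta H_b(p/\delta)=(1+o(1))\,\mathsf P\ell/b^2.$$

On-off keying with amplitude $b$ and vanishing duty cycle $v$ has mutual information $(1+o(1))vb^2/2$ [15]. Hence $I(X_2;Y|S)=(1+o(1))\mathsf P/2$. Applying (1) with a finely quantized output gives

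$$R_1=\big(1-2\ell/b^2-o(1)\big)\,\mathsf P/2.$$

Since $b$ is arbitrary, the claim follows.

**Split links.** Define $q_u$ as before, and let $\mathsf P_u=\mathbb E[X_2^2|U=u]$. The objective in (13) is at most $\frac12\mathbb E[q_U\ln(1+\mathsf P_U)]$.

Let $F=\{q_U>\sqrt\delta\}$ and $a=\mathbb E[q_U\mathbf 1_F]$. The binary divergence between $q$ and $\delta$ is at least $q(\ln(q/\delta)-1)$. Therefore $\mathsf P/2\ge a(\ell/2-1)$, that is, $a\le\mathsf P/(\ell-2)$.

The event $F^c$ contributes at most $\sqrt\delta\,\mathsf P/2$. By Jensen's inequality, $F$ contributes at most $\frac a2\ln(1+\mathsf P/a)$. This expression increases with $a$, and substituting $a=\mathsf P/(\ell-2)$ gives the bound. ∎

## Appendix

We prove that $\Gamma_S(k,\lambda)\le(e/\lambda+o(1))\ln k$, which completes the proof of Theorem 6.

Let $|\mathcal S|\le k$ with $k$ large, and fix a law in (1). Let $\bar\pi$ be the law of $X_2$, and discard states and letters of probability zero. Put

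$$L=\ln k,\qquad K=e\sqrt L,\qquad\kappa=\ln K-1=\tfrac12\ln L.$$

Define

$$z_s(x)=\frac{\pi_s(x)}{\bar\pi(x)},\qquad F_s=\{x:z_s(x)>K\},\qquad \varepsilon_s=\pi_s(F_s),\qquad r_s=D(\pi_s\|\bar\pi).$$

Then $\mathbb E\,r_S\le r$. Since $f\ge0$ and $f(z)\ge z(\ln z-1)$,

$$r_s\ge\sum_{x\in F_s}\pi_s(x)(\ln z_s(x)-1)\ge\kappa\varepsilon_s.\tag{14}$$

Call $s$ *light* if $\varepsilon_s\le1/(2\lambda)$, and *heavy* otherwise. If $s$ is light and $\varepsilon_s>0$, let $\sigma_s$ be $\pi_s$ conditioned on $F_s$. In all other cases let $\sigma_s=\pi_s$. Set

$$\nu=\frac12\bar\pi+\frac1{2|\mathcal S|}\sum_s\sigma_s,\qquad B_s=\nu W_s.$$

Then $\sigma_s\le2k\nu$ everywhere, and $\pi_s\le2K\nu$ outside $F_s$.

For light $s$, bound $I(\pi_s,W_s)$ by $\sum_x\pi_s(x)D(W_s(\cdot|x)\|B_s)$, and treat the letters outside and inside $F_s$ separately. By (3),

$$I(\pi_s,W_s)\le2K\,I(\nu,W_s)+\varepsilon_s\big[I(\sigma_s,W_s)+D(\sigma_sW_s\|B_s)\big].$$

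For heavy $s$, we have $I(\pi_s,W_s)\le2\lambda\varepsilon_sI(\sigma_s,W_s)$. Averaging over $s$ and applying Lemma 4 gives

$$A\le2KG_0+2\lambda G_1+c(2k)\,G_2,\tag{15}$$

where

$$G_0=\mathbb E\,I(\nu,W_S),\qquad G_1=\mathbb E[\varepsilon_SI(\sigma_S,W_S)],\qquad G_2=\mathbb E[\mathbf 1\{S\text{ light}\}\,\varepsilon_S\Delta(\sigma_SW_S,B_S)].$$

*A plan for $G_0$.* Use the input law $\nu$ with no description. The cost is zero and the gain is $G_0$.

*A plan for $G_1$.* With probability $\varepsilon_S\kappa/L$ let $T=S$, and otherwise draw $T$ uniformly from $\mathcal S$. Use $\mu_t=\sigma_t$. The cost is at most the mean divergence of $P_{T|S}$ from the uniform law. By convexity and (14), this is at most $\kappa\,\mathbb E\varepsilon_S\le r$. The gain is at least $(\kappa/L)G_1$.

*A plan for $G_2$.* Draw $T\sim q_S$, where $q_s=\bar\pi$ for heavy $s$, and

$$q_s=\lambda\varepsilon_s\sigma_s+(1-\lambda\varepsilon_s)\bar\pi$$

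for light $s$. Use $\mu_t=\alpha\chi_t+(1-\alpha)\nu$. By data processing and the convexity of $\Delta$, the gain is at least $\lambda G_2$.

To bound the cost, let $\lambda'=\lambda+1/K$. For light $s$, we have $q_s\le\bar\pi$ outside $F_s$, and $q_s\le\lambda'\pi_s$ on $F_s$. Using (14) and the fact that $\ln z_s-1>\kappa$ on $F_s$,

$$D(q_s\|\bar\pi)\le\lambda'\sum_{x\in F_s}\pi_s(x)\ln(\lambda'z_s(x))\le\lambda_kr_s,\qquad\lambda_k=\lambda'\Big(1+\frac{1+\ln\lambda'}\kappa\Big).$$

So the cost is at most $\lambda_kr$, and $\lambda_k\to\lambda$. Using this plan a fraction $\lambda/\lambda_k$ of the time gives cost at most $\lambda r$ and gain at least $\lambda^2G_2/\lambda_k$.

*Combining the plans.* Mix the three plans with weights proportional to the three terms of

$$c=2K+\frac{2\lambda L}\kappa+\frac{\lambda_k\,c(2k)}{\lambda^2}=\Big(\frac e\lambda+o(1)\Big)L.$$

The mixture has cost at most $\lambda r$. By (15), its gain is at least $A/c$. Lemma 3 completes the proof. ∎
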